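# Sharp Limits of Finite-Window Nash Equilibria in Partially Observable Markov Games with Weakly Coupled Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

In partially observable Markov games (POMGs) with decoupled, filter-stable dynamics, policies that use the last $m$ steps support Nash equilibria up to an error exponentially small in $m$. We determine what remains of this guarantee when the kernels are only within a factor $1\pm\alpha$ of decoupled kernels that are filter stable and have observation probabilities bounded below. We measure the per-step Nash gap of the best window profile, in the worst case over games and horizons.

With a common reward, this gap is $\alpha/\sqrt m$ up to logarithmic factors, for $m$ between a logarithm and about $\alpha^{-2}$. With arbitrary rewards, a logarithmic window achieves $\tilde O(\alpha^{2/3})$, and in a two-player zero-sum game every window up to $\alpha^{-2/3}$ leaves a gap of $\Omega(\alpha^{2/3})$. A stagewise potential does not improve the exponent $2/3$: for each $k\ge6$ we construct such games, with $4k+2$ players and action sets of size $O(\alpha^{-2/3})$, in which these windows leave a gap of $\Omega(\alpha^{2/3+2/k})$.

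## 1 Introduction

Finite history windows are a basic tool for control under partial observability. When the filter forgets its prior, a single agent loses little by forgetting its distant past [2]. Jordan and Kamgarpour [1] carry this principle over to POMGs in which the players' states and observations evolve independently. They bound the window error by $4H^2(1-\rho)^{m-1}$, where $H$ is the horizon and $\rho$ is the forgetting rate. On this bound they build an independent learning algorithm for games with a stagewise potential.

In their motivating applications, such as shared radio channels and robot teams, independence is an idealization. A sensor usually picks up a faint trace of what other agents do. We ask how much of this coupling finite windows can tolerate.

**Finite windows in coupled games.** Existing positive results use shared information [4, 5], or assume that beliefs about other players' private information are also forgotten [3]. Without sharing, equilibrium computation is PSPACE-hard even under joint observability [5]. Weak coupling has been studied by perturbation arguments for other solution concepts and models [6, 7]. In our setting, the usual simulation argument adds $O(\alpha H)$ per step to the bound of [1], which is vacuous for long horizons. We know of no earlier matching bounds in terms of the coupling strength.

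**Memory created by players.** The state may forget its past while a player does not. A player who holds a private bit for $L$ steps leaks it with advantage about $\alpha\sqrt L$. Restarting every $L$ steps costs about $1/L$ per step, and balancing the two terms suggests the rate $\alpha^{2/3}$. We show that this rate is correct in general, that teams do much better, and that potential games do not.

**Contributions.** Under the assumptions of Section 2, we prove the following.

1. For common rewards, the worst-case per-step gap is $\tilde\Theta(\alpha/\sqrt m)$ for windows from logarithmic length to about $\alpha^{-2}$ (Theorem 1).
2. For arbitrary rewards, it is $\tilde\Theta(\alpha^{2/3})$ for windows from logarithmic length to $\alpha^{-2/3}$ (Theorem 2(a,b)).
3. Under the potential assumption of [1], no exponent above $2/3$ holds for all numbers of players and all action sets (Theorem 2(c)). In decoupled games that assumption is strategically equivalent to a common reward, so weak coupling separates the two classes.

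The upper bounds are existence results that hold for every horizon. The lower bounds apply to every window profile, and hence to every algorithm that outputs one.

Section 2 fixes the model. Section 3 develops the approximation tools, Section 4 constructs the hard games, and Section 5 states the main theorems. Full proofs are in the supplementary material.

## 2 Problem setting

**POMG.** There are $N$ players, a horizon $H$, and finite product spaces $\mathcal S,\mathcal A,\mathcal O$. The initial state has a product law. At step $h$, an observation $o_h\sim\mathbb O_h(\cdot\mid s_h)$ is drawn. Player $i$ sees $o_{i,h}$, chooses $a_{i,h}$, and earns $r_{i,h}(s_h,a_h)\in[0,1]$. Then $s_{h+1}\sim\mathbb P_h(\cdot\mid s_h,a_h)$.

**Histories and policies.** As in [1], a policy in $\Pi_i^H$ maps the player's own observations and actions to a mixed action. A policy in $\Pi_i^m$ uses only the step index $h$ and the window $(o_{i,h-m+1},a_{i,h-m+1},\dots,o_{i,h})$. In particular, a window policy may store information in its own actions. We often describe policies using private random variables. By Kuhn's theorem [14], such a description is equivalent to a behavioral policy for a player with perfect recall.

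**Nash gap.** Let $V_i(\pi)$ be the expected total reward of player $i$. Define
$$\mathrm{gap}(\pi)=\max_i\max_{\pi_i'\in\Pi_i^H}\big[V_i(\pi_i',\pi_{-i})-V_i(\pi)\big],\qquad \varepsilon_m=\frac1H\inf_{\pi\in\Pi^m}\mathrm{gap}(\pi).$$

**Weak coupling.** We compare the true kernels with decoupled *reference kernels*
$$\mathbb P^0_h=\prod_i\mathbb P_{i,h}(s_i'\mid s_i,a_i),\qquad \mathbb O^0_h=\prod_i\mathbb O_{i,h}(o_i\mid s_i).$$

**Assumption 1.** For some $\alpha\in(0,1/6]$, entrywise, $|\mathbb P_h-\mathbb P_h^0|\le\alpha\mathbb P_h^0$ and $|\mathbb O_h-\mathbb O^0_h|\le\alpha\mathbb O^0_h$.

**Assumption 2.** For some $\rho\in(0,1]$, every local Bayes update
$$b\mapsto b',\qquad b'(s')\propto\mathbb O_{i,h+1}(o\mid s')\sum_s\mathbb P_{i,h}(s'\mid s,a)\,b(s),$$
is a $(1-\rho)$-contraction of $\Delta(\mathcal S_i)$ in total variation.

**Assumption 3.** For some $\beta>0$, all entries of every $\mathbb O_{i,h}$ are at least $\beta$.

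Assumption 2 is the playerwise form of filter stability in [1], imposed on all priors. Assumption 3 is also from [1]. A game satisfying Assumptions 1–3 is called *$\alpha$-coupled*.

**Reward structure.** A game has a *common reward* if $r_1=\dots=r_N$. It is *zero-sum* if $N=2$ and $r_{1,h}+r_{2,h}=1$. It has a *stagewise potential* if there are functions $\phi_h$ such that $r_{i,h}-\phi_h$ does not depend on $(s_i,a_i)$ for any $i$. The last condition is Assumption 1 of [1].

Throughout, $\Lambda=\log(N/\alpha)$ and $\zeta=\alpha^{10}$. Distances between laws are in total variation.

## 3 Approximating weakly coupled POMGs by finite windows

### 3.1 Change of measure, forgetting and restarts

Over one step, the likelihood ratio of the true to the reference dynamics lies in $[(1-\alpha)^2,(1+\alpha)^2]$. It has conditional mean one under the reference dynamics, so the next lemma applies with $\gamma=3\alpha$.

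**Lemma 1.** Let $\lambda_1,\dots,\lambda_j$ be adapted random variables with conditional mean one and $|\lambda_h-1|\le\gamma$. Let $R=\prod_h\lambda_h$.

(i) If $\gamma\sqrt j\le1/2$, then $\|R-1\|_2\le1.1\gamma\sqrt j$.

(ii) If $\theta:=\gamma\sqrt{j\Lambda}\le1/20$, then every random variable $X\in[0,M]$ satisfies
$$|\mathbb E[RX]-\mathbb EX|\le10\theta\,\mathbb EX+\zeta M.$$

The main error in (ii) scales with the mean of $X$ rather than its range. This is what will make teams robust.

**Lemma 2.** There is $C_0=C_0(\rho,\beta)$ such that $\ell=\lceil C_0\Lambda\rceil$ satisfies $N(1-\rho)^{\ell-1}\le\zeta$, and the following hold for each player under its reference kernels.

(i) After $\ell$ steps of a fixed action, the state laws from any two priors are within $\zeta/N$.

(ii) Fix a prior at step $t$ and a policy $\sigma$ starting there. There is a procedure that plays $\ell$ steps and outputs a fictitious history $\tilde\tau$ with the following property. From every initial state, the law of $(\tilde\tau,s_{i,t+\ell})$ is within $\zeta/N$ of the law of the history and state under $\sigma$ from the fixed prior.

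**Lemma 3.** Consider a horizon $T$ and a product initial law, and cut the steps into blocks of length $n\ge\ell$. For every profile $\pi$ there is $\bar\pi\in\Pi^{2n}$ with the following property. Use the reference kernels before the block containing step $h$, and either the true or the reference kernels within it. Then the laws of $(s_h,a_h)$ under $\pi$ and $\bar\pi$ are within $\zeta T$.

For a common-reward game of horizon $T$, let $U_t$ be the largest expected reward on steps $t,\dots,T$, maximized over both the state $s_t$ and the profile started at $t$. Put $U_{T+1}=0$.

**Lemma 4.** Suppose that $T\le\alpha^{-2}$ and
$$\Big(\frac{1+\alpha}{1-\alpha}\Big)^{2\ell}\le\frac32.\tag{1}$$
For every $t$, one profile earns at least $U_t-4\ell$ from every state $s_t$. The same holds without (1) for a single player under its reference kernels.

### 3.2 Robustness of team-optimal policies

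**Proposition 1.** There is $c_1=c_1(\rho,\beta)>0$ with the following property. Let $\ell\le n\le\alpha^{-2}/\Lambda$, and suppose that
$$L:=\big\lfloor c_1\sqrt{n/\Lambda}\,/\alpha\big\rfloor\ge2\ell.$$
Then $L\le\alpha^{-2}$ and (1) holds. In an $\alpha$-coupled common-reward game of horizon $T\le L$, a team-optimal profile $\pi$ satisfies
$$V(\pi)-V(\bar\pi)\le16\kappa\ell+22\zeta T^2,\qquad \kappa:=410\,\alpha T\sqrt{\Lambda/n}\le\tfrac12 .$$

The proofs for this section are in Appendix A.

## 4 Hard instances

### 4.1 A keeper and a listener

**Observation model.** In all our games, player $i$ observes a bit $o_{i,h}\in\{\pm1\}$. Given the past, these bits are independent, with means $\vartheta_{i,h}(a_{h-1})$ satisfying $\sum_i|\vartheta_{i,h}|\le\alpha/4$. Means are zero unless specified. Rewards depend on $(a_{h-1},a_h)$, and a player may also be *fined* one unit depending on its own actions and current bit.

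Appendix B.1 realizes such games as $\alpha$-coupled POMGs with $\rho=1$, $\beta=1/4$ and exactly decoupled transitions. Stage rewards are bounded by an absolute constant, so rescaling them to $[0,1]$ affects only constants.

**The common core.** Let $L$ be odd. Player 1, the *keeper*, announces a bit $x_h$ at every step. It is fined at step 1 if $x_1\ne o_{1,1}$, and later whenever $x_h\ne x_{h-1}$. We call it *faithful* if it is never fined. Player 2, the *listener*, announces a bit $y_h$. After step 1 come the following phases.

- **Phase I** has $L$ steps, in which the listener's observation has mean $\vartheta x_{h-1}$.
- **Phase II** has $L$ steps, in which the listener is fined whenever $y_h=-1$. We call it *silent* if it is never fined.
- **Phase III** depends on the game.

Let $Y$ be the majority of the listener's Phase I observations. Let $\psi$ be the mean of the majority of $L$ independent bits of mean $\vartheta$. Write $x$ for the keeper's trajectory.

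**Lemma 5.** Suppose that $\vartheta\sqrt L\le1/2$.

(i) We have $\vartheta\sqrt L/2\le\psi\le\vartheta\sqrt L$ and $|\mathbb E[Y\mid x]|\le\psi$. On faithful trajectories, $\mathbb E[Y\mid x]=\psi x_1$.

(ii) Let the listener use a window $m\le L$. Let $p$ be its probability of being fined, and $\bar y_h$ the mean of $y_h$, when all its observations are unbiased. For every $x$ and every $h$ in Phase III,
$$|\mathbb E[y_h\mid x]-\bar y_h|\le5\psi\sqrt p,\qquad \Pr(\text{listener is fined}\mid x)\ge p-5\psi\sqrt p.$$

**The team game.** Phase III is a single step. Both players receive $x_Hy_H/4$, minus the fines of both players.

**The zero-sum game.** Phase III has $L$ steps. The listener receives $\sum_{h\in\mathrm{III}}x_hy_h$, plus the keeper's fines, minus its own. The keeper receives the negative of this.

### 4.2 A game with a stagewise potential

To approach $\alpha^{2/3}$, the keeper's bit must matter to the listener for $L$ steps. In a potential game, the keeper would then gladly pay one fine to become predictable. We prevent this with a one-shot game that is almost a common-cost game, yet forces every player to mix.

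**The ring game.** There are $n=2k+1$ players on a cycle. Player $j$ chooses $z_j\in\{\pm1\}$ and pays
$$\mathbf 1\{z_1=\dots=z_n\}+\delta z_jz_{j-1}.\tag{2}$$

**Lemma 6.** Fix $k\ge1$ and let $\delta>0$ be sufficiently small. In any mixed profile in which all regrets are at most $\delta^{1+1/k}/8$, each player uses each action with probability at least $3^{-n}$.

The second term of (2) has no potential. We create it out of reward terms that would be strategically irrelevant under decoupling.

**The potential game.** Set
$$w=2^{1-L}\binom{L-1}{(L-1)/2},\qquad \delta=\frac{w}{\sqrt L},\qquad \xi=\frac{\delta^{1/k}}{24},\qquad \vartheta=\xi L^{-3/2}.$$
The standard bounds $\sqrt{2/(\pi L)}\le w\le1/\sqrt L$ give $1/(2L)\le\delta\le1/L$.

There are $n$ ring players and $n$ *referees*. Ring player 1 is the keeper and announces a pair $(x_h,z_{1,h})$. Ring player 2 is the listener, with $z_{2,h}=y_h$. Every other ring player $j$ announces $z_{j,h}$. Each player pays only its own fines.

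- Phase III has $L$ steps. At each of them, every ring player pays $\mathbf 1\{z_{1,h}=\dots=z_{n,h}\}$, and the keeper receives a bonus $\xi\delta\,x_hz_{1,h}$.
- For $h$ in Phase III, referee $j$'s observation at step $h+1$ has mean $L^{-3/2}z_{j,h}z_{j-1,h}$.
- Referee $j$ announces a counter $c_{j,h}\in\{-L,\dots,L\}$, with $c_{j,0}=0$. At the $L$ steps just described, it is fined unless it adds its observation to the counter. At all other steps, it is fined unless the counter stays unchanged. It has no other reward.
- A final Phase IV has $L$ steps. At each of them, ring player $j$ pays $\operatorname{sign}(c_{j,h})$.

Let $\phi_h$ be the keeper's bonus, minus all fines, minus one copy of the all-equal penalty. The Phase IV payment of ring player $j$ depends only on a referee's action. Hence $\phi_h$ is a stagewise potential.

## 5 Sharp bounds on the Nash gap

Below, $C$ depends only on $(\rho,\beta)$, and $c>0$ is absolute. All lower-bound games have $\rho=1$, $\beta=1/4$, binary observations and exactly decoupled transitions. The two-player games have two actions and four states per player.

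**Theorem 1 (common reward).** Let $1\le m\le\alpha^{-2}/\Lambda$.

(a) If $m\ge C\Lambda$, every $\alpha$-coupled common-reward game satisfies
$$\varepsilon_m\le C\Lambda^{3/2}\frac{\alpha}{\sqrt m}.$$
In fact, some profile in $\Pi^m$ is this close per step to the team optimum.

(b) Some two-player $\alpha$-coupled common-reward game, of horizon $\Theta(m)$, has $\varepsilon_m\ge c\,\alpha/\sqrt m$.

**Theorem 2 (general, zero-sum and potential rewards).**

(a) If $m\ge C\Lambda$, every $\alpha$-coupled game satisfies $\varepsilon_m\le C\Lambda^{1/3}\alpha^{2/3}$.

(b) Some $\alpha$-coupled zero-sum game, of horizon $\Theta(\alpha^{-2/3})$, has $\varepsilon_m\ge c\,\alpha^{2/3}$ for all $m\le\alpha^{-2/3}$.

(c) For every $k\ge6$ there is $c_k>0$ such that, for all sufficiently small $\alpha$, some $\alpha$-coupled game with a stagewise potential and $4k+2$ players has
$$\varepsilon_m\ge c_k\,\alpha^{2/3+2/k}\qquad\text{for all }m\le\alpha^{-2/3}.$$
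Its horizon and its local state and action sets have size $O_k(\alpha^{-2/3})$.

**Proof overview.** Theorem 2(a) follows by restarting a reference equilibrium periodically. For Theorem 1(a), we apply Lemma 1 to the shortfall of the continuation value from $U_t$. This shortfall is nonnegative, and team optimality makes its mean $O(\ell)$. Coupling at time scale $2^jn$ therefore contributes $\tilde O(\alpha/\sqrt{2^jn})$ per step, and these contributions form a geometric series. A self-bounding argument transfers the estimate to $\bar\pi$, which need not be optimal.

In each lower bound, the listener gains by using the majority $Y$. For Theorem 2(c), the referees induce the ring game, and the ring game forces the keeper to mix. The small bonus then makes the keeper use its persistent bit as the source of this randomness. The full proofs are in Appendix C.

**Window size tradeoff.** Fix a per-step accuracy $\epsilon$ and ignore logarithms. For teams, short windows suffice when $\epsilon\ge\alpha$. The worst-case length then grows gradually, as $(\alpha/\epsilon)^2$, down to $\epsilon=\alpha^2$. For general rewards, the worst-case length jumps from logarithmic to at least $\alpha^{-2/3}$ at $\epsilon\approx\alpha^{2/3}$.

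**Comparison with prior work.** A remark in [1] states that its Lemma 1 and Proposition 1 do not need decoupling. In our team game, the joint filter depends only on the last joint action and observation, so their error term vanishes for $m\ge2$. The best profile in $\Pi^m$ would then be an exact equilibrium, contrary to Theorem 1(b). The remark therefore fails under arbitrarily weak coupling. This does not affect the decoupled results of [1].

Several ingredients have precedents. Periodic resets appear in [9], and blockwise coupling of beliefs in [8]. Lemma 3 is a partially observed version of marginal matching [10]. Second moments of likelihood ratios measure monitoring precision in [11]. The cyclic term in (2) comes from J. S. Jordan's three-player matching pennies [12], and the bonus acts as a purification in the sense of Harsanyi [13].

## 6 Conclusion

Exponential accuracy of finite windows relies on exact decoupling. In the window ranges of Theorems 1 and 2, weak coupling replaces it with the rate $\alpha/\sqrt m$ for teams, and with a plateau at $\alpha^{2/3}$ for general games. Stagewise potential games approach the latter exponent.

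**Limitations and future work.** We do not give a learning algorithm attaining the upper bounds, and we have not optimized the dependence on $\rho$ and $\beta$. The rates beyond the stated window ranges are not determined here. Nor is the exact exponent for potential games with a fixed number of players or with bounded action sets.

# Supplementary Material

## A Proofs for Section 3

### A.1 Proof of Lemma 1

Successive conditioning gives $\mathbb ER=1$ and $\mathbb ER^2\le(1+\gamma^2)^j$. Since $e^t-1\le1.2t$ on $[0,1/4]$, part (i) follows.

By Azuma's inequality, $|\sum_h(\lambda_h-1)|\le\sqrt{40}\,\theta$ outside an event of probability at most $2e^{-20\Lambda}\le2\zeta^2$. Also $|\log\lambda_h-(\lambda_h-1)|\le\gamma^2$. Outside that event, we therefore have $|\log R|\le6.4\theta$, and hence $|R-1|\le10\theta$. By Cauchy–Schwarz and (i), the exceptional event contributes at most $M\|R-1\|_2\sqrt2\,\zeta\le\zeta M$. ∎

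### A.2 Proof of Lemma 2

First suppose that the player knows its true prior. It maintains its true belief and the belief associated with a fictitious history, and it acts according to $\sigma$ on the fictitious history. On receiving an observation, it draws a fictitious observation from a maximal coupling of the two predictive laws. The fictitious history then has exactly the target law.

Let $d$ be the distance between the two beliefs. By Assumption 3, the next two observations differ with probability at most $(1-\beta)d$. If they agree, Assumption 2 contracts $d$ by the factor $1-\rho$.

Count the first step as a mismatch at time 0. After any mismatch, let $G$ be the waiting time until the next one. Conditionally on the past,
$$\Pr(G=j)\le(1-\rho)^{j-1},\qquad \Pr(G=\infty)\ge q:=\prod_{j\ge0}\big(1-(1-\beta)(1-\rho)^j\big)>0.$$
For sufficiently small $c'=c'(\rho,\beta)\in(0,\rho]$, it follows that
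$$\mathbb E[e^{c'G};G<\infty]\le1-q+\sum_{j\ge1}(e^{c'j}-1)(1-\rho)^{j-1}\le1-q/2.$$
Summing over the number of mismatches, the time $J$ of the last mismatch up to time $j$ satisfies $\mathbb Ee^{c'J}\le2/q$. Since $d_j\le e^{-c'(j-J)}$, we get $\mathbb Ed_j\le(2/q)e^{-c'j}$. This also bounds the distance between the law of the fictitious history with the true next state and the target law.

Taking $\sigma$ to be a fixed action proves (i), with exponential decay in the number of steps.

For (ii), play a fixed action for $\lfloor\ell/2\rfloor$ steps while simulating the fictitious history privately. The true state is then independent of this history, and its law is exponentially close to a known law. Run the coupling from that known law for the remaining steps. A sufficiently large $C_0$ gives all the claims. ∎

### A.3 Proof of Lemma 3

Each player keeps an internal history. At the start of a block, it retains the last $n$ observation–action pairs. It redraws the earlier part from its conditional law given those pairs, computed under $\pi_i$ and the reference kernels, and chosen arbitrarily if the pairs have probability zero. During the block, it follows $\pi_i$ on the internal history.

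Only the previous and current blocks are used, and the redrawn part is discarded at the end of each block. Kuhn's theorem, applied within each block, gives an equivalent policy $\bar\pi_i\in\Pi_i^{2n}$.

Under $\pi_i$ and the reference kernels, two histories with the same last $n$ pairs give state laws within $(1-\rho)^{n-1}$. Thus one redraw by all players moves the $\pi$-law of the joint history and state by at most $N(1-\rho)^{n-1}\le\zeta$. Applying a common kernel cannot increase total variation. By induction, the laws just after any redraw are within $\zeta T$. Inside the current block, both processes again evolve by a common kernel. ∎

### A.4 Proof of Lemma 4

We use backward induction on $t$. The claim is trivial if $t+\ell>T$. Otherwise, let $(s^*,\sigma)$ attain $U_t$. For a joint history $\tau$ of the next $\ell$ steps and a state $s$, define
$$X(\tau,s)=U_{t+\ell}-(\text{continuation value of }\sigma\text{ from }(\tau,s))\in[0,T].$$
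Under $(s^*,\sigma)$ we have $U_{t+\ell}-\mathbb EX\ge U_t-\ell$. The induction hypothesis gives $U_t\ge U_{t+\ell}-4\ell$, so $\mathbb EX\le5\ell$.

From an arbitrary state, let each player run Lemma 2(ii) with target $(s_i^*,\sigma_i)$, and then follow $\sigma_i$ from its fictitious history. Write $\mathbb E'$ for the resulting expectation. Pass to the reference kernels for these $\ell$ steps, apply Lemma 2(ii), and pass back. By (1), this gives
$$\mathbb E'X\le\tfrac32(\mathbb EX+\zeta T).$$
The reward is therefore at least
$$U_{t+\ell}-\mathbb E'X\ge U_t-\ell-\tfrac52\ell-\tfrac32\zeta T\ge U_t-4\ell.$$
For a single player under its reference kernels, no change of measure is needed. ∎

### A.5 Proof of Proposition 1

We have $\alpha^2L\Lambda\le c_1$, so $L\le\alpha^{-2}$ when $c_1\le1$. Since $L\ge2\ell$, also $(\alpha\ell)^2\le c_1\ell/(2\Lambda)$. Choose $c_1\le60^{-2}$ small enough that this implies (1). Then $\kappa\le1/2$, and Lemma 1(ii) applies with $\gamma=3\alpha$ on every interval of steps.

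**Shortfalls.** Fix any profile. Let $W_t$ be its continuation value under the true kernels, as a function of $s_t$ and the joint history before step $t$. Define
$$D_t=U_t-W_t\in[0,T],\qquad B=\max_t\mathbb ED_t.$$
Let $\mathbb E^{(u)}$ use the reference kernels on steps $1,\dots,u$ and the true kernels afterwards, so that $\mathbb E^{(0)}=\mathbb E$. Lemma 1(ii) gives $\mathbb E^{(u)}D_t\le2B+2\zeta T$. A second application gives, for $u'<u$,
$$\big|\mathbb E^{(u')}D_t-\mathbb E^{(u)}D_t\big|\le60\alpha\sqrt{(u-u')\Lambda}\,(B+\zeta T)+\zeta T.\tag{3}$$

**Dyadic decomposition.** Let $u_j(h)$ be the largest multiple of $2^jn$ strictly below $h$. It equals zero for large $j$. Fix $t$, and telescope $\sum_{h\ge t}\mathbb E^{(u_j(h))}r_h$ over $j$.

The steps with $u_{j+1}(h)\ne u_j(h)$ lie in at most $T/(2^jn)$ intervals $(u,u+2^jn]$. On each such interval, $u_j=u$ and $u_{j+1}=u-2^jn$. Write its intersection with $[t,T]$ as $[t_1,t_2)$. Both laws use the true kernels from $t_1$ on, so under either law the expected reward on this interval is the expectation of
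$$W_{t_1}-W_{t_2}=U_{t_1}-U_{t_2}+D_{t_2}-D_{t_1}.$$
The constants cancel when the two laws are compared. Applying (3) twice per interval gives
$$\Big|\sum_{h\ge t}\big(\mathbb Er_h-\mathbb E^{(u_0(h))}r_h\big)\Big|\le\sum_{j\ge0}\frac{T}{2^jn}\Big[120\alpha\sqrt{2^jn\Lambda}\,(B+\zeta T)+2\zeta T\Big]\le\kappa B+5\zeta T^2.\tag{4}$$

**Self-bounding.** Let $B$ and $\bar B$ now refer to $\pi$ and $\bar\pi$. The team may switch to the profile of Lemma 4 at any step, so optimality of $\pi$ implies $B\le4\ell$.

By Lemma 3, each term $\mathbb E^{(u_0(h))}r_h$ differs by at most $\zeta T$ between the two profiles. Hence (4) gives, for every $t$,
$$\Big|\mathbb E_\pi\sum_{h\ge t}r_h-\mathbb E_{\bar\pi}\sum_{h\ge t}r_h\Big|\le\kappa(B+\bar B)+11\zeta T^2.\tag{5}$$
The left side equals the difference between the two mean shortfalls at $t$. Since $\kappa\le1/2$, we obtain $\bar B\le3B+22\zeta T^2$. Substituting this into (5) at $t=1$ proves the claim. ∎

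## B Proofs for Section 4

### B.1 Realization as a POMG

Let $s_{i,h}=(a_{i,h-1},v_{i,h})$, where $v_{i,h}$ is a fresh uniform bit and $a_{i,0}$ is fixed. Define
$$\mathbb O_h(o\mid s)=\prod_i\tfrac12\big(1+o_i(v_i/2+\vartheta_{i,h}(a_{h-1}))\big).$$
Averaging over $v$ gives the observation model of Section 4.1.

The reference kernel sets every $\vartheta_{i,h}$ to zero, so $\beta=1/4$. The $i$-th factor changes by a ratio in $1\pm2|\vartheta_{i,h}|$, which gives Assumption 1. Transitions are decoupled and do not depend on the current state, so $\rho=1$.

A fine that depends on the player's observation has the form $F_0+F_1o_i$, where $F_0,F_1$ depend on its last two actions and $|F_1|\le1/2$. Replace it with $F_0+2F_1v_i$, a function of its own state and action. Given the past and $o_i$, the mean of $2v_i$ is $o_i/(1+\vartheta_{i,h}o_i)$. So the expected fine changes by at most $|\vartheta_{i,h}|$, under any policies. The replacement is exact for the keeper, and changes a referee's total payoff by $O(L^{-1/2})$.

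### B.2 Proof of Lemma 5

The mean of the majority of $L$ bits with common mean $t$ has derivative $Lw(1-t^2)^{(L-1)/2}$. This lies in $[\sqrt L/2,\sqrt L]$ for $0\le t\le\vartheta$. Majority is odd and monotone in each bit, so (i) follows.

For (ii), let $\mathbb E^0$ refer to unbiased observations. Given $x$, the listener's law has density $R=\prod_{h\in\mathrm I}(1+\vartheta x_{h-1}o_{2,h})$. Lemma 1(i) gives $\|R-1\|_2\le2.2\psi$.

Run a second copy of the listener with the same observations and the same independent random numbers at each step, but force it to play $+1$ throughout Phase II. Call its Phase III actions $y_h^\circ$. Since $m\le L$, these are independent of the Phase I observations. They equal $y_h$ unless the original listener is fined. Therefore
$$|\mathbb E[y_h\mid x]-\bar y_h|=\big|\mathbb E^0[(R-1)(y_h-y_h^\circ)]\big|\le2\|R-1\|_2\sqrt p\le5\psi\sqrt p.$$
The other inequality is Cauchy–Schwarz applied to the indicator of a fine. ∎

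### B.3 Proof of Lemma 6

Let $p_j=\Pr(z_j=1)$, $q_j=1-p_j$ and $\omega=\delta^{1/k}/8$. Put $A=\prod_lp_l$ and $B=\prod_lq_l$, and let $A_j,B_j$ be these products with factor $j$ omitted. For player $j$, the cost of $+1$ minus the cost of $-1$ is
$$d_j=A_j-B_j+2\delta(p_{j-1}-q_{j-1}).$$
The hypothesis says that $\max(p_jd_j,-q_jd_j)\le\omega\delta$. Asymptotic notation refers to $\delta\to0$. By symmetry, assume $A\ge B$.

**Case 1: every $p_j>1/3$.** If some $q_l<3^{-n}$, then each $j\ne l$ has $d_j\ge3^{1-n}-3^{-n}-2\delta$. This violates the regret bound, so the conclusion of the lemma holds.

**Case 2: the smallest $p_j$ is at most $1/3$.** We derive a contradiction. For this $j$, we have $p_jB_j=(p_j/q_j)B\le A/2$. The regret bound gives $A/2\le\omega\delta+2\delta p_j$. Thus $A=O(\delta)$, so $p_j\le A^{1/n}=o(1)$, and consequently $A,B=o(\delta)$. The rest of the argument uses only this symmetric conclusion and the regret bounds.

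Call a player *positive* if $q_i<1/4$ and *negative* if $p_i<1/4$. Both kinds exist, because $A,B=o(1)$. A player $i$ of neither kind has $A_i,B_i=o(\delta)$. If its predecessor has a sign, then $|d_i|\ge\delta-o(\delta)$, which violates the regret bound. Going around the cycle, every player therefore has a sign.

One sign, say positive, is held by at least $k+1$ players. So some positive player has a positive predecessor, and some positive player has a negative predecessor.

- If $i$ is positive with a negative predecessor, then $A_i=o(\delta)$ and $d_i\le-B_i-\delta/2$. Hence $B+q_i\delta/2\le\omega\delta$. This gives both $B\le\omega\delta$ and $q_i\le2\omega$.
- If $i$ is positive with a positive predecessor, then $\delta-B_i\le d_i\le\frac43\omega\delta$. Hence $B_i\ge\delta/2$ and $q_i=B/B_i\le2\omega$.

For a player of the second type, we conclude that $\delta/2\le B_i\le(2\omega)^k=\delta/4^k$. This is a contradiction. ∎

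## C Proofs for Section 5

### C.1 Proof of Theorem 1(a)

Take $n=\lfloor m/2\rfloor\ge\ell$, and let $L$ be as in Proposition 1. If $L<2\ell$, the claimed bound exceeds one for large $C$, so assume $L\ge2\ell$. If $H\le L$, the proposition gives the claim, since $\zeta H\le\alpha^8\le\alpha/\sqrt m$.

Otherwise, split the horizon into at most $2H/L$ segments of length at most $L$. In each segment, the players first play a fixed action for $\ell$ steps, or for the whole segment if it is shorter. Let $\nu$ be the product law that these steps produce from a fixed state under the reference kernels. On the rest of the segment, the players use the profile $\bar\pi$ of Proposition 1 for the initial law $\nu$.

Define $U_1$ for this remaining part, and let $X(s)\in[0,L]$ be $U_1$ minus the value of $\bar\pi$ from $s$. Lemma 4 and Proposition 1 give $\mathbb E_\nu X\le13\ell$. By (1) and Lemma 2(i), whatever happened before the segment, the actual mean of $X$ is at most $\frac32(13\ell+\zeta L)\le20\ell$.

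Conditionally on the past, any profile earns at most $\ell+U_1$ in the segment. Our profile therefore loses at most $42\ell H/L$ against the team optimum. This also bounds its Nash gap. ∎

### C.2 Proof of Theorem 2(a)

We may assume $\ell^{1/3}\alpha^{2/3}\le1/10$, since otherwise the bound is trivial. Let $L=\lfloor(\ell/\alpha)^{2/3}\rfloor$, so that $\alpha\sqrt L\le1/10$ and $\alpha L^{3/2}\le\ell$. By Lemma 1(i), the true and reference laws over at most $L$ steps are within $2\alpha\sqrt L$, under any policies.

For a horizon $T\le L$ and a product prior, take a Nash equilibrium of the finite reference game and apply Lemma 3 with $n=\ell$. Players are independent in the reference game, so payoffs, including deviation payoffs, depend only on the players' state–action marginals. Hence $\bar\pi\in\Pi^{2\ell}$ has reference gap at most $2\zeta T^2$. This proves the claim if $H\le L$.

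For $H>L$, use the segments and fixed-action steps of C.1, with this $\bar\pi$ on each remaining part. Fix a player $i$, a segment and its past, and first use the reference kernels within the segment.

After the fixed-action steps, the other players' states are independent of player $i$ and have law within $\zeta$ of $\nu_{-i}$. Up to an error $\zeta L$, player $i$ therefore faces a fixed POMDP, whose rewards are averaged under $(\nu_{-i},\bar\pi_{-i})$. Let $U$ be the optimal value of this POMDP from its best initial state. Any deviation earns at most $\ell+U+\zeta L$ in the segment. By Lemma 4, the prescribed policy earns at least $U-4\ell-2\zeta L^2-\zeta L$.

Both bounds are uniform in the past. Restoring the true kernels, the gain per segment is at most $6\ell+4\alpha L^{3/2}\le10\ell$. Hence $\varepsilon_m\le20\ell/L$ for all $m\ge2\ell$. ∎

### C.3 Proof of Theorem 1(b)

Use the team game with odd $L\in\{m,m+1\}$ and $\vartheta=\alpha/120$. Then $\psi\le\vartheta\sqrt{L\Lambda}\le1/80$. Let $\pi\in\Pi^m$ have gap $\eta$. We show that $\eta\ge\psi/40$, and may assume $\eta\le0.1$. Let $f$ be the probability that the keeper is unfaithful.

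**The keeper is almost faithful.** Let $F\le L$ be the number of the listener's fines. Deviating to silence shows that $\mathbb EF\le\eta+1/2$. By Lemma 1(ii), for every $x$,
$$|\mathbb E[F\mid x]-\mathbb E^0F|\le\tfrac18\mathbb E^0F+\zeta L.$$
Thus $\mathbb E^0F\le0.7$, and $\mathbb E[F\mid x]$ varies with $x$ by at most $1/4$.

Couple the keeper with the faithful policy through the same first observation. On each unfaithful trajectory, switching to the faithful one saves at least one fine. It costs at most $1/2$ in the final reward and $1/4$ in the listener's expected fines. Hence $f\le4\eta$.

**The listener can improve.** We have $|\mathbb Ex_H|\le2f$. By Lemma 5(ii),
$$\tfrac14\mathbb E[x_Hy_H]-\mathbb EF\le\tfrac f2+\tfrac{25}4\psi\sqrt p-p\le\tfrac f2+10\psi^2.$$
Staying silent and playing $y_H=Y$ makes the left side at least $(\psi-2f)/4$. Therefore $\eta\ge\psi/4-f-10\psi^2$, which gives $5\eta\ge\psi/8$. Finally, $\psi\ge\alpha\sqrt m/240$ and $H=2L+2\le6m$. ∎

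### C.4 Proof of Theorem 2(b)

Use the zero-sum game, with $L$ the least odd integer at least $\alpha^{-2/3}$ and $\vartheta=L^{-3/2}/50$. Then $K:=L\psi\in[1/100,1/50]$.

Suppose that the listener stays silent and plays $Y$ throughout Phase III. It earns $K$ on faithful keeper trajectories, and at least $1-K\ge K$ on all others. So it can guarantee $K$.

Against the faithful keeper, $\mathbb Ex_h=0$. By Lemma 5(ii), a listener with window $m\le L$ then earns at most
$$5K\sqrt p-p+5\psi\sqrt p\le10K\sqrt p-p\le25K^2.$$
At any profile in $\Pi^m$, the two players' deviation gains therefore sum to at least $K-25K^2\ge1/200$. Dividing by $H=3L+1$ proves the claim. ∎

### C.5 Proof of Theorem 2(c)

Use the potential game, with $L$ the least odd integer at least $(4n/\alpha)^{2/3}$. At each step, the absolute observation means sum to at most $nL^{-3/2}\le\alpha/4$. Asymptotic notation refers to $L\to\infty$ with $k$ fixed. Note that $K:=L\psi\in[\xi/2,\xi]$, and that $L^{-1/4}=O(\xi^{3/2})$ because $k\ge6$.

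Suppose that some $\pi\in\Pi^L$ has gap at most $\xi^3$. We derive a contradiction for large $L$. This proves the theorem, since $H=4L+1$ and
$$\xi^3/H=\Theta(L^{-1-3/k})=\Theta(\alpha^{2/3+2/k}).$$

**Step 1: the referees induce the ring game.** Fix $j$ and the ring players' trajectories, and put $g_h=z_{j,h}z_{j-1,h}$. Write $o_h'$ for the referee's observation at step $h+1$. Relative to unbiased bits, these observations have density $R=\prod_{h\in\mathrm{III}}(1+L^{-3/2}g_ho'_h)$. Orthogonality of monomials gives
$$\|R-1\|_2=O(L^{-1}),\qquad \Big\|R-1-L^{-3/2}\sum_hg_ho'_h\Big\|_2=O(L^{-2}).$$

The referee can avoid all fines. By B.1, it is fined with probability at most $\xi^3+O(L^{-1/2})$, and by the first estimate the same bound holds under unbiased bits. Let $Z\in[-L,L]$ be ring player $j$'s Phase IV payment. Unless the referee is fined, $Z=L\operatorname{maj}(o')$. By Cauchy–Schwarz,
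$$\big|\mathbb E^0[(R-1)(Z-L\operatorname{maj}(o'))]\big|=O(\xi^{3/2}).$$
Since $\mathbb E^0[o'_h\operatorname{maj}(o')]=w$, we obtain
$$\mathbb E[Z\mid\text{ring trajectories}]=\mathbb E^0Z+\delta\sum_{h\in\mathrm{III}}g_h+O(\xi^{3/2}),$$
uniformly in the trajectories. The constant $\mathbb E^0Z$ depends only on the referee's policy.

We may therefore delete the referees and Phase IV, and charge the cost (2) at each step of Phase III. The ring players' profile has gap $O(\xi^{3/2})$ in this reduced game.

**Step 2: one-shot regrets are small.** The ring players other than the listener are mutually independent. For each $h$ in Phase III, consider the mixed profile of the ring game with means $\mathbb Ez_{j,h}$ for $j\ne2$, and $\bar y_h$ for the listener. Let $\mathrm{reg}_{j,h}$ and $d_{j,h}$ be its regrets and cost differences, as in B.3.

Each stage cost is affine in $y_h$, with slope at most one in absolute value. By Lemma 5(ii), replacing the listener's Phase III actions with independent bits of means $\bar y_h$ changes any player's payoff by at most $5K\sqrt p$. This holds for all policies of the other ring players.

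The listener can stay silent and play a one-shot best reply at each step. Thus
$$p+\sum_h\mathrm{reg}_{2,h}\le O(\xi^{3/2})+10K\sqrt p\le O(\xi^{3/2})+p/2+50K^2.$$
It follows that $p$, $K\sqrt p$ and $\sum_h\mathrm{reg}_{2,h}$ are all $O(\xi^{3/2})$. We may now use the independent replacement when evaluating other players' deviations. In particular, $\sum_h\mathrm{reg}_{j,h}=O(\xi^{3/2})$ for $j\ge3$.

The keeper has two useful deviations, both of which run its old policy privately.

- It can keep the old process $z_1$ and announce $x$ faithfully. If $f$ is its probability of being unfaithful, this saves at least $f$ in fines and loses at most $2\xi\delta Lf\le2\xi f$ in bonus. Hence $f=O(\xi^{3/2})$.
- It can keep the old process $x$ and choose each $z_{1,h}$ to minimize $(d_{1,h}/2-\xi\delta x_h)z_{1,h}$. Call the gain at step $h$ $\mathrm{reg}'_h\ge0$. Then $\sum_h\mathrm{reg}'_h=O(\xi^{3/2})$, and $\mathrm{reg}_{1,h}\le\mathrm{reg}'_h+2\xi\delta$.

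**Step 3: the keeper mixes by using its persistent bit.** Call $h$ *good* if $\mathrm{reg}'_h$ and all $\mathrm{reg}_{j,h}$ with $j\ge2$ are at most $\xi^{5/4}\delta$. All but $O(\xi^{1/4}L)=o(L)$ steps of Phase III are good. At a good step, every regret is at most $3\xi\delta=\delta^{1+1/k}/8$. By Lemma 6, every action has probability at least $c_0:=3^{-n}$.

Suppose that $d_{1,h}\ge0$; the other case is symmetric. When $x_h=-1$, playing $z_{1,h}=1$ wastes at least $2\xi\delta$. Hence
$$\Pr(x_h=-1,\ z_{1,h}=1)\le\frac{\mathrm{reg}'_h}{2\xi\delta}=o(1).$$
Since $\Pr(x_h=-1)\ge1/2-f$, for large $L$ we get
$$\operatorname{Cov}(x_h,z_{1,h})=4\big[\Pr(x_h=-1)\Pr(z_{1,h}=1)-\Pr(x_h=-1,z_{1,h}=1)\big]\ge c_0.$$
By Lemma 5(i), the mean of $Y$ given the keeper's trajectory is $\psi x_h$ when the keeper is faithful, and is within $2\psi$ of this otherwise. Therefore
$$\operatorname{Cov}(Y,z_{1,h})\ge\psi(c_0-4f)\ge c_0\psi/2.$$

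**Step 4: a profitable deviation.** Let the listener stay silent, play $-Y$ at good steps, and play a one-shot best reply at the other steps of Phase III.

At a good step, an independent bit with the law of $-Y$ costs at most $|d_{2,h}|\le\mathrm{reg}_{2,h}/c_0$ more than a best reply. The correlation of $-Y$ with $z_{1,h}$ lowers the cost by
$$\operatorname{Cov}(Y,z_{1,h})\Big[\tfrac14\prod_{j\ge3}\Pr(z_{j,h}=1)+\tfrac14\prod_{j\ge3}\Pr(z_{j,h}=-1)+\delta\Big]\ge\tfrac14c_0^{\,n-1}\psi.$$
The listener's total gain is therefore at least
$$(1-o(1))\tfrac14c_0^{\,n-1}K-\frac1{c_0}\sum_h\mathrm{reg}_{2,h}-5K\sqrt p=\Omega(\xi).$$
This contradicts the gap $O(\xi^{3/2})$ from Step 1. ∎
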